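# Limits to the uniform consistency of the $\alpha$-trimming of a probability. Counterexamples for central regions

Claude

*Autonomous unpublished manuscript*

Let $\mathcal F$ be a class of $P$-integrable functions that is countable or consists of continuous functions. We characterize when the empirical $\alpha$-trimmings converge to the $\alpha$-trimming of $P$ for all $\alpha\in(0,1)$, in the Painlevé–Kuratowski sense for the uniform distance over $\mathcal F$. This happens if and only if the centred class is uniformly integrable and countably many sets on which it is bounded and Glivenko–Cantelli cover almost all of the space. For uniformly integrable classes with a finite envelope, the limit always exists and is identified. The consistency theorem for integral trimmed regions is extended accordingly. On the other hand, if $P$ has no atoms and either the Glivenko–Cantelli hypothesis or the fixed tolerance of that theorem is dropped, any three nested compact sets off the support of $P$ can occur as the lower limit, the upper limit and the population region.

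## 1. Introduction

A central region describes a multivariate distribution by its deep points, and its statistical use depends on whether it can be recovered from a sample. Dyckerhoff [5] relates the convergence of such regions to that of depth functions, and Ilienko *et al.* [6] give strong limit theorems for halfspace regions. The integral trimmed regions of Cascos and López-Díaz [3] are built from a class of functions $\mathcal F$ and from the $\alpha$-trimming of a probability. In [4], those authors obtain the convergence of empirical trimmings in the weak topology. They also obtain the consistency of the regions, up to a tolerance $\varepsilon>0$, for Glivenko–Cantelli classes of bounded continuous functions with an integrable envelope. This rests on approximating each trimming of the population by trimmings of the sample, uniformly over $\mathcal F$.

Since a trimming may be chosen after the data are seen, one may hope to go far beyond Glivenko–Cantelli classes. Álvarez-Esteban *et al.* [1] exploit this freedom in the Wasserstein distance. Bilyk and Steinerberger [2] and Smirnov and Vershynin [9] show that deleting a few points greatly reduces Kolmogorov distances. Oliveira and Resende [7] treat heavy-tailed classes, but with a different trimming for each function.

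Without trimming, the obstructions are known from work of Vapnik and Chervonenkis [13] and Talagrand [11]. A class bounded in $L^1$ fails to be Glivenko–Cantelli either because its envelope is not integrable or because it shatters a set of positive probability. We show that trimming replaces the integrability of the envelope by its finiteness together with uniform integrability of the class, and that the second obstruction remains.

Let $P$ be a Borel probability on $R^d$, let $\{X_i\}_i$ be independent with law $P$, and let $P_n$ be the empirical probabilities. We write $Qf$ for $\int f\,\mathrm dQ$ and $gQ$ for the measure with density $g$ with respect to $Q$.

**Definition 1** ([3]). *For $\alpha\in(0,1]$, the $\alpha$-trimming $P^\alpha$ consists of the probabilities $Q$ with $Q\le\alpha^{-1}P$.*

A class $\mathcal F$ of real $P$-integrable Borel functions will be called *separable* if it has a countable subclass $\mathcal F_0$ such that each $f\in\mathcal F$ is the limit, both pointwise and in $L^1(P)$, of a sequence in $\mathcal F_0$. Countable classes are separable. So are classes of continuous functions, because $C(R^d)\times L^1(P)$ is separable and metrizable.

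Put $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|\in[0,\infty]$. The class is *Glivenko–Cantelli* if $\|P_n-P\|_{\mathcal F}\to0$ a.s. We work with probabilities that integrate every $f\in\mathcal F$, and identify $Q$ and $R$ when $\|Q-R\|_{\mathcal F}=0$. With $d_{\mathcal F}(R,P_n^\alpha)=\inf\{\|Q-R\|_{\mathcal F}:Q\in P_n^\alpha\}$, the Painlevé–Kuratowski limits are
$$\liminf_nP_n^\alpha=\Big\{R:\lim_nd_{\mathcal F}(R,P_n^\alpha)=0\Big\},\qquad \limsup_nP_n^\alpha=\Big\{R:\liminf_nd_{\mathcal F}(R,P_n^\alpha)=0\Big\}.$$
When they agree, we write $\lim_nP_n^\alpha$. Limits of subsets of $R^d$ are defined in the same way with the Euclidean distance.

**Definition 2.** *Let $\mathcal F_c=\{f-Pf:f\in\mathcal F\}$ and $F=\sup_{f\in\mathcal F_c}|f|$. A Borel set $A$ is a Glivenko–Cantelli set if $\{fI_A:f\in\mathcal F_c\}$ is uniformly bounded and Glivenko–Cantelli. The core $S$ is a countable union of Glivenko–Cantelli sets of largest possible probability. We put $P_S^\alpha=\{Q\in P^\alpha:Q(S)=1\}$.*

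Up to null sets, the core is unique and contains every Glivenko–Cantelli set. Note that $P_S^\alpha=P(\cdot\,|S)^{\alpha/P(S)}$ if $\alpha\le P(S)$, and that $P_S^\alpha$ is empty otherwise. The condition that governs consistency is

**(T)** $\mathcal F_c$ is uniformly integrable and $P(S)=1$.

It is related to the Glivenko–Cantelli property much as Pettis integrability is related to Bochner integrability; compare Talagrand [10].

Section 2 proves that (T) is necessary and sufficient for separable classes, and finds the limit when only the core is deficient. Section 3 contains the consequences and counterexamples for integral trimmed regions.

## 2. Trimming of empirical probabilities over a class of functions

Our goal is to prove that, for a separable class,
$$\lim_nP_n^\alpha=P^\alpha\ \text{ a.s. for every }\alpha\in(0,1)\quad\Longleftrightarrow\quad\text{(T)}.$$
We proceed in three parts. The first collects properties of the core. The second gives a lower bound that holds for every reweighting of the sample. The third determines the limits of the trimmings.

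In the proofs and auxiliary statements, we replace $\mathcal F$ by $\{f-Pf:f\in\mathcal F_0\}$. Thus **$\mathcal F$ is countable and centred**, and we write $\|\cdot\|$ for $\|\cdot\|_{\mathcal F}$. The replacement does not affect $F$, $S$, the integrability properties of $\mathcal F_c$, or distances within $P^\alpha\cup\bigcup_nP_n^\alpha$. Other distances between probabilities can only decrease. This is harmless, because Proposition 7 shows that a convergent sequence $Q_j\in P_{n_j}^\alpha$ has a limit in $P^\alpha$.

A Borel set $A$ with $P(A)>0$ is *shattered* at levels $a<b$ if, for every $k$ and $P^{2k}$-almost every $(s,t)\in A^k\times A^k$, some $f$ in the class satisfies $f(s_i)<a$ and $f(t_i)>b$ for all $i\le k$. It is *shattered* if this holds for some $a<b$.

**Theorem 3** (Talagrand [11]). *A countable, uniformly bounded class is Glivenko–Cantelli if and only if it shatters no set.*

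We also use the preservation theorem of van der Vaart and Wellner [12]. If $\mathcal G_1,\mathcal G_2$ are Glivenko–Cantelli classes with integrable envelopes and $\psi:R^2\to R$ is continuous, then $\{\psi(g_1,g_2):g_i\in\mathcal G_i\}$ is Glivenko–Cantelli, provided it has an integrable envelope. Multiplying by $I_{\{F\le M\}}$, we see that every separable Glivenko–Cantelli class with an integrable envelope satisfies (T).

**Lemma 4.**

(i) *A Borel set is a Glivenko–Cantelli set if and only if $F$ is bounded on it and it contains no shattered set. Hence Borel subsets and finite unions of Glivenko–Cantelli sets are Glivenko–Cantelli sets.*

(ii) *Up to a null set, $\{F<\infty\}\setminus S$ is a countable union of shattered sets.*

(iii) *Every sequence in $\mathcal F$ has a subsequence that converges to a finite limit almost everywhere on $S$.*

**Proof.** A subset of positive probability of a shattered set is shattered. A set shattered by $\{fI_A\}$ lies in $A$ up to a null set, since $0<a<b<0$ is impossible. So (i) follows from Theorem 3.

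By (i) and the maximality of $S$, every subset of $\{F<\infty\}\setminus S$ of positive probability contains a shattered set. A countable union of such shattered sets with largest probability gives (ii).

Let $A$ be a Glivenko–Cantelli set and $\eta>0$. By the preservation theorem, there is a realization of some $P_n$ with
$$P(|f-f'|I_A)\le P_n(|f-f'|I_A)+\eta\qquad\text{for all }f,f'\in\mathcal F.$$
The vectors $(f(X_i)I_A(X_i))_{i\le n}$ form a bounded subset of $R^n$. It follows that $\{fI_A\}$ is totally bounded in $L^1(P)$, and a diagonal argument gives (iii). □

From now on, $S=\bigcup_mS_m$ with $\{S_m\}_m$ an increasing sequence of Glivenko–Cantelli sets. By (i), $P(S)=1$ if and only if $F<\infty$ a.e. and no set is shattered.

The next lemma slightly extends Theorem 11 of [4].

**Lemma 5.** *Let $\Phi$ be a countable set of $P$-integrable functions and $\alpha\in(0,1]$. Almost surely, every sequence $Q_j\in P_{n_j}^\alpha$ with $n_j\uparrow\infty$ has a subsequence along which $Q_j\phi\to Q\phi$ for all $\phi\in\Phi$, for some $Q\in P^\alpha$.*

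**Proof.** For $\phi\in\Phi$, choose bounded continuous $\phi_m$ with $P|\phi-\phi_m|<1/m$. Almost surely, $P_n\to P$ weakly and the strong law holds for all the functions $|\phi-\phi_m|$. Then $\{Q_j\}_j$ is tight, so a subsequence converges weakly to some $Q$. Since $Q\psi\le\alpha^{-1}P\psi$ for bounded continuous $\psi\ge0$, we have $Q\in P^\alpha$. Along the subsequence, $\limsup_j|Q_j\phi-Q\phi|\le2/(\alpha m)$ for every $m$. □

We turn to the lower bound. Shattering says nothing about the values of the functions outside the shattered set. An error made inside that set might therefore be cancelled by weights placed elsewhere. The following result excludes this, even for signed weights that depend on the data.

**Proposition 6.** *Let $\mathcal F$ be bounded in $L^1(P)$. There is a Borel function $w:R^d\to[0,1]$, positive a.e. outside $S$, such that almost surely*
$$\Big\|\sum_{i=1}^nc_i\delta_{X_i}\Big\|\ge\sum_{i=1}^n|c_i|\,w(X_i)\qquad\text{for all }n\text{ and all }c\in R^n.\tag{1}$$
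*Moreover, almost surely the left side is infinite whenever $c_i\ne0$ for some $i$ with $F(X_i)=\infty$.*

**Proof.** We begin with the last assertion. If $F(x)=\infty$, choose $f_m\in\mathcal F$ with $|f_m(x)|\ge2^m$. Then $\sum_mP|f_m|/|f_m(x)|<\infty$, so $f_m(y)/f_m(x)\to0$ for almost every $y$.

Consequently, for almost every $(x_1,\dots,x_n)$ with $F(x_1)=\infty$, some sequence in $\mathcal F$ satisfies $|f_m(x_1)|\to\infty$ and $f_m(x_i)/f_m(x_1)\to0$ for $2\le i\le n$. Fubini's theorem applies here because $\mathcal F$ is countable, so that the existence of such a sequence is a Borel condition. Along this sequence, $|\sum_ic_if_m(x_i)|\to\infty$ whenever $c_1\ne0$. The other indices are treated in the same way.

Next, let $A\subset\{F<\infty\}$ be shattered at levels $a<b$, and put $\kappa=(b-a)/2$. Fix $c\in R^k$ and a finitely supported signed measure $\mu$, and let
$$E=\Big\{x\in A^k:\Big\|\mu+\sum_ic_i\delta_{x_i}\Big\|<\kappa\sum_i|c_i|\Big\}.$$
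For $x,x'\in E$, the triangle inequality gives
$$\Big\|\sum_ic_i(\delta_{x_i}-\delta_{x_i'})\Big\|<(b-a)\sum_i|c_i|.$$
This inequality fails for almost every $(x,x')\in A^k\times A^k$. To see this, apply the definition of shattering with $(s_i,t_i)=(x_i',x_i)$ if $c_i\ge0$, and with $(s_i,t_i)=(x_i,x_i')$ otherwise. Hence $E\times E$ is null, and so is $E$.

Now condition on which observations fall outside $A$ and on their values, and let $\mu$ be their contribution to the sum. For each fixed $c\in R^n$ we obtain
$$\Big\|\sum_ic_i\delta_{X_i}\Big\|\ge\kappa\sum_i|c_i|I_A(X_i)\qquad\text{a.s.}\tag{2}$$
Thus, almost surely, (2) holds for all $n$ and all rational $c$. Both sides are continuous on the subspace where $c_i=0$ whenever $F(X_i)=\infty$. Outside that subspace, the left side is infinite. So (2) holds for all real $c$.

Finally, let $A_1,A_2,\dots$ be the shattered sets of Lemma 4(ii), with constants $\kappa_j$. Averaging (2) with weights $2^{-j}$ proves (1) for
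$$w=\min\Big\{1,\ I_{\{F=\infty\}}+\sum_j2^{-j}\kappa_jI_{A_j}\Big\}.\qquad\square$$

It follows that a convergent sequence of trimmings must, in the limit, discard everything outside the core.

**Proposition 7.** *Let $\mathcal F$ be bounded in $L^1(P)$ and $\alpha\in(0,1]$. Then*
$$\limsup_nP_n^\alpha\subset P_S^\alpha\qquad a.s.$$
*If $\alpha>P(S)$, there is a constant $c>0$ such that, almost surely, $\liminf_nd_{\mathcal F}(R,P_n^\alpha)\ge c$ for every $R$.*

**Proof.** Fix a realization for which Proposition 6 holds and Lemma 5 holds with $\Phi=\mathcal F\cup\{w\}$. Let $R$ satisfy $\Delta=\liminf_nd_{\mathcal F}(R,P_n^\alpha)<\infty$. Choose $Q_j\in P_{n_j}^\alpha$ and $Q\in P^\alpha$ such that $\|Q_j-R\|\to\Delta$ and $Q_j\phi\to Q\phi$ for $\phi\in\Phi$.

Write $Q_j=\sum_ic_{ji}\delta_{X_i}$, where $0\le c_{ji}\le1/(\alpha n_j)$ and $c_{ji}=0$ for $i>n_j$. For $j<l$, inequality (1) and the identity $|u-v|=u+v-2\min\{u,v\}$ give
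$$\|Q_j-R\|+\|Q_l-R\|\ge\sum_i|c_{ji}-c_{li}|\,w(X_i)\ge Q_jw+Q_lw-\frac{2n_j}{\alpha n_l}.$$
Letting $l\to\infty$ and then $j\to\infty$, we get $\Delta\ge Qw$.

If $\Delta=0$, then $Q(S)=1$ and $Rf=\lim_jQ_jf=Qf$ for all $f\in\mathcal F$. This is the first assertion. For the second, take $c=\min_{Q\in P^\alpha}Qw$. The minimum is attained because the densities form a weak* compact subset of $L^\infty(P)$. It is positive because $Q(S)\le P(S)/\alpha<1$. □

On the core, the mass carried by extreme observations can be moved to harmless ones.

**Proposition 8.** *If $\mathcal F$ is uniformly integrable and $0<\alpha<P(F<\infty)$, then*
$$P_S^\alpha\subset\liminf_nP_n^\alpha\qquad a.s.$$

**Proof.** Choose $M$ such that $B=\{F\le M\}$ has $P(B)>\alpha$. Consider the simple functions $h$ that vanish outside some $S_m$ and satisfy $0\le h\le\alpha^{-1}$ and $Ph<1$. Let $H$ be a countable $L^1$-dense subset of them. By Lemma 4(i), almost surely $\|hP_n-hP\|\to0$ and $P_nh\to Ph$ for all $h\in H$, and $P_n(B)\to P(B)$. Fix such a realization.

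For $h\in H$ and large $n$,
$$0<1-P_nh<\alpha^{-1}P_n(B)-P_nh\le P_n\big((\alpha^{-1}-h)I_B\big).$$
Hence there is $\theta_n\in(0,1)$ for which
$$Q_n=hP_n+\theta_n(\alpha^{-1}-h)I_BP_n$$
belongs to $P_n^\alpha$. Its second term has norm at most $M(1-P_nh)$. So, for every $Q=gP\in P_S^\alpha$ and $L>0$,
$$\limsup_nd_{\mathcal F}(Q,P_n^\alpha)\le\|(g-h)P\|+M(1-Ph)\le(L+M)P|g-h|+\alpha^{-1}\sup_{f\in\mathcal F}P\big(|f|I_{\{|f|>L\}}\big).$$
The density $g$ lies in the $L^1$-closure of $H$. Let $h\to g$ and then $L\to\infty$. □

**Theorem 9.** *Let $\mathcal F$ be separable with $\mathcal F_c$ uniformly integrable, and let $\alpha\in(0,1)$. Unless $\alpha=P(S)=P(F<\infty)$,*
$$\lim_nP_n^\alpha=\begin{cases}P(\cdot\,|S)^{\alpha/P(S)}&\text{if }\alpha\le P(S),\\ \varnothing&\text{if }\alpha>P(S),\end{cases}\qquad a.s.$$
*In the excluded case, which cannot occur if $F<\infty$ a.e., the lower limit is a.s. empty.*

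**Proof.** Outside the excluded case, either $\alpha>P(S)$ or $\alpha<P(F<\infty)$, and Propositions 7 and 8 give the result.

In the excluded case, $P_n(F<\infty)<\alpha$ for infinitely many $n$, a.s. For these $n$, every member of $P_n^\alpha$ has infinite norm by Proposition 6. Every point of the upper limit has finite norm by Proposition 7, so the lower limit is empty. □

Proposition 7 does not by itself show that $P(S)=1$ is necessary, since $\mathcal F$ may fail to distinguish a trimming from one carried by $S$. For instance, let $P$ be uniform on $[0,2]$. Take the indicators of the sets $B\cup(1,1+|B|]$, where $B\subset[0,1]$ is a finite union of intervals with rational endpoints and $|B|$ is its length. Here $S=(1,2]$ and $\|P-P(\cdot\,|S)\|=0$, so $P\in\lim_nP_n^\alpha$ a.s. for $\alpha\le1/2$. We now show that such a coincidence cannot occur for all trimmings at once.

**Proposition 10.** *Let $\mathcal F$ be bounded in $L^1(P)$ and $\alpha\in(0,1)$. If each $Q\in P^\alpha$ belongs a.s. to $\limsup_nP_n^\alpha$, then $P(S)=1$ and $\mathcal F$ is relatively compact in $L^1(P)$. In particular,* (T) *holds.*

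**Proof.** By Proposition 7, each member of $P^\alpha$ agrees on $\mathcal F$ with a member of $P_S^\alpha$. Let $h=f-f'$ with $f,f'\in\mathcal F$. The maximum of $Qh$ over $P^\alpha$ is then attained at some $gP$ with $g=0$ outside $S$. We claim that, for $\eta>0$,
$$P(S\cap\{h>\eta\})<\alpha\quad\Longrightarrow\quad h\le\eta\ \text{ a.e. outside }S.\tag{3}$$
Indeed, $P(g>0)\ge\alpha$, so the hypothesis gives $P(g>0,\,h\le\eta)>0$. If $\{h>\eta\}\setminus S$ had positive probability, we could move a small mass to it from $\{g>0,\,h\le\eta\}$. This would increase the integral of $h$ without leaving $P^\alpha$, which proves (3).

By Lemma 4(iii), every sequence in $\mathcal F$ has a subsequence that is Cauchy in probability on $S$. By (3), this subsequence is Cauchy for the essential supremum distance on $S^c$. So $\mathcal F$ is totally bounded for that distance. As $\mathcal F$ is countable, for each $\eta>0$ finitely many of its members approximate all the others within $\eta$ on $S^c$, outside a single null set.

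It follows that $F<\infty$ a.e. on $S^c$. The strong law, applied to the approximating functions, also shows that each $S^c\cap\{F\le M\}$ is a Glivenko–Cantelli set. By the maximality of the core, $P(S)=1$.

Every sequence in $\mathcal F$ now has a subsequence $\{f_m\}_m$ converging a.e. to a finite limit. Given $Q\in P^\alpha$, take a realization for which $Q\in\limsup_nP_n^\alpha$ and all the $X_i$ are points of convergence. Then $Q$ is approximated in norm by probabilities $Q'$ for which $Q'f_m$ converges. Hence $Qf_m$ converges.

Apply this to the densities $(1+\theta I_B)/(1+\theta P(B))$, where $\theta=\alpha^{-1}-1$. Since $Pf_m=0$, we find that $\int_Bf_m\,\mathrm dP$ converges for every Borel set $B$. By the Vitali–Hahn–Saks theorem, $\{f_m\}_m$ is uniformly integrable, and so it converges in $L^1(P)$. □

We reach the main result, in which no boundedness is assumed.

**Theorem 11.** *For a separable class $\mathcal F$ of $P$-integrable functions, the following are equivalent:*

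(a) *for every $\alpha\in(0,1)$, $\lim_nP_n^\alpha=P^\alpha$ a.s.;*

(b) *for every $\alpha\in(0,1)$ and $Q\in P^\alpha$, $d_{\mathcal F}(Q,P_n^\alpha)\to0$ a.s.;*

(c) *condition* (T) *holds.*

*If $\mathcal F_c$ is bounded in $L^1(P)$, then "every $\alpha$" may be replaced by "some $\alpha$".*

**Proof.** Theorem 9 shows that (c) implies (a), and clearly (a) implies (b). By Proposition 10, it remains to show that (b) forces $\mathcal F$ to be bounded in $L^1(P)$.

Suppose that $f_m\in\mathcal F$ and $1\le K_m=P|f_m|\to\infty$. The functions $h_m=f_m/K_m$ form an $L^1$-bounded class that also satisfies (b). By Proposition 10, we may assume that $h_m\to h$ in $L^1(P)$ and a.e. Then $Ph=0$ and $P|h|=1$, so $\alpha=P(h>0)$ lies in $(0,1)$. Let $Q=P(\cdot\,|h>0)$, which belongs to $P^\alpha$.

Almost surely, all the $X_i$ are points of convergence and, for all large $n$, there is $Q_n\in P_n^\alpha$ with $\|Q_n-Q\|\le1$. Then $|Q_nh_m-Qh_m|\le1/K_m$, and letting $m\to\infty$ gives
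$$\alpha^{-1}Ph^+=Qh=Q_nh\le\alpha^{-1}P_nh^+.$$
Thus the random walk with steps $h^+(X_i)-Ph^+$ is eventually nonnegative. This is impossible, because a nondegenerate centred random walk oscillates. □

Beyond Glivenko–Cantelli classes, the mode of convergence cannot be strengthened to the Hausdorff one.

**Corollary 12.** *Let $\mathcal F$ be separable with $\mathcal F_c$ bounded in $L^1(P)$. If the Hausdorff distance between $P_n^\alpha$ and $P^\alpha$ tends to zero a.s. for some $\alpha\in(0,1)$, then $PF<\infty$ and $\mathcal F$ is Glivenko–Cantelli.*

**Proof.** Theorem 11 gives $P(S)=1$. Since $P_n\in P_n^\alpha$, we have $\limsup_n\|P_n\|\le\alpha^{-1}\sup_fP|f|$ a.s. As $F(X_n)\le n\|P_n\|+(n-1)\|P_{n-1}\|$, the second Borel–Cantelli lemma gives $PF<\infty$. Finally, $\limsup_n\|P_n-P\|\le2P(FI_{S_m^c})$ a.s. for every $m$, and the right side tends to zero. □

**Examples.** (1) Let $P$ be uniform on $(0,1)$ and let $q$ be continuous, positive and nondecreasing on $(0,1]$. The functions $f_t=I_{(0,t]}/q(t)$, for rational $t\in(0,1]$, define a weighted Kolmogorov distance. Condition (T) holds if and only if $t/q(t)\to0$ as $t\to0$. This limit is equivalent to uniform integrability of the centred class, and under it each $[\delta,1]$ is a Glivenko–Cantelli set.

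For $q(t)=t\log(e/t)$, the envelope is not integrable and $\limsup_n\|P_n-P\|_{\mathcal F}=\infty$ a.s. Nevertheless, the trimmings are consistent at every level $\alpha<1$. The same is true for the bounded continuous functions $(1-|x|/t)^+/q(t)$.

(2) In the plane, let $P=(N+U)/2$, where $N$ is standard normal and $U$ is uniform on the unit circle. Take the indicators of convex polygons with rational vertices. The circle is shattered. Its complement is a Glivenko–Cantelli set, since convex sets form a Glivenko–Cantelli class for absolutely continuous laws (Ranga Rao [8]). So $\lim_nP_n^\alpha$ is a.s. equal to $N^{2\alpha}$ for $\alpha\le1/2$, and is a.s. empty for $\alpha>1/2$.

## 3. Applications to integral trimmed regions

We first show that (T) can replace the hypotheses of Theorem 16 in [4]. We then determine what can happen when the hypothesis on the class, or the fixed tolerance, is dropped.

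**Definition 13** ([3, 4]). *For $\alpha\in(0,1]$ and $\varepsilon\ge0$, let $\mathrm D_{\mathcal F}^{\alpha,\varepsilon}(P)$ be the set of $x\in R^d$ for which some $Q\in P^\alpha$ satisfies $f(x)-\varepsilon\le Qf$ for all $f\in\mathcal F$. The integral trimmed region is $\mathrm D_{\mathcal F}^\alpha(P)=\mathrm D_{\mathcal F}^{\alpha,0}(P)$.*

We abbreviate
$$\underline{\mathrm D}^\alpha=\bigcap_{\varepsilon>0}\liminf_n\mathrm D_{\mathcal F}^{\alpha,\varepsilon}(P_n),\qquad\overline{\mathrm D}^\alpha=\bigcap_{\varepsilon>0}\limsup_n\mathrm D_{\mathcal F}^{\alpha,\varepsilon}(P_n),$$
and denote the support of $P$ by $K$.

**Theorem 14.** *Let $\mathcal F$ be a class of continuous $P$-integrable functions.*

(i) *For every $\alpha\in(0,1]$, $\underline{\mathrm D}^\alpha\subset\overline{\mathrm D}^\alpha\subset\mathrm D_{\mathcal F}^\alpha(P)$ a.s.*

(ii) *Under* (T), *the three sets coincide a.s. for every $\alpha\in(0,1)$.*

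(iii) *Suppose that* (T) *fails, $\mathcal F=-\mathcal F$ and $K\ne R^d$. Then the functions can be modified in a ball disjoint from $K$, keeping them continuous, so that the conclusion of* (ii) *fails.*

**Proof.** If $x\in\overline{\mathrm D}^\alpha$, there are $n_j\uparrow\infty$, $x_j\to x$ and $Q_j\in P_{n_j}^\alpha$ with $f(x_j)-1/j\le Q_jf$ for all $f$. Lemma 5 gives $Q\in P^\alpha$ with $f(x)\le Qf$ for $f\in\mathcal F_0$, and hence for $f\in\mathcal F$. This proves (i).

Under (T), Theorem 11 shows that, almost surely, every $Q\in P^\alpha$ satisfies $d_{\mathcal F}(Q,P_n^\alpha)\to0$. Each point of $\mathrm D_{\mathcal F}^\alpha(P)$ then lies eventually in $\mathrm D_{\mathcal F}^{\alpha,\varepsilon}(P_n)$, for every $\varepsilon>0$. This proves (ii).

For (iii), take $\alpha$ and $Q$ that violate Theorem 11(b), and a point $x_0\notin K$. Let $\chi$ be continuous, equal to $1$ near $x_0$ and supported in a ball disjoint from $K$. Replace each $f$ by $(1-\chi)f+\chi\cdot(Qf)$. Then $x_0$ belongs to the population region. By symmetry of the class, $x_0\in\underline{\mathrm D}^\alpha$ only if $d_{\mathcal F}(Q,P_n^\alpha)\to0$, which does not hold almost surely. □

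Thus, for symmetric classes and $K\ne R^d$, condition (T) is the weakest hypothesis on the restrictions to $K$ that guarantees (ii). The final theorem shows that the inclusions in (i) cannot be improved in general. It applies, for instance, to the uniform law on a spherical shell and to arbitrary nested compact sets in its cavity.

**Theorem 15.** *Let $P$ have no atoms, and let $A\subset B\subset C$ be compact sets, possibly empty, disjoint from $K$.*

(i) *There is a uniformly bounded class of continuous functions such that, for every $\alpha\in(0,1]$,*
$$\underline{\mathrm D}^\alpha=A,\qquad\overline{\mathrm D}^\alpha=B,\qquad\mathrm D_{\mathcal F}^\alpha(P)=C\qquad a.s.$$

(ii) *For any sequence $0\le\varepsilon_n\to0$, there is a uniformly bounded equicontinuous class such that, for every $\alpha\in(0,1]$,*
$$\liminf_n\mathrm D_{\mathcal F}^{\alpha,\varepsilon_n}(P_n)=A,\qquad\limsup_n\mathrm D_{\mathcal F}^{\alpha,\varepsilon_n}(P_n)=B,\qquad\mathrm D_{\mathcal F}^\alpha(P)=C\qquad a.s.$$

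Uniformly bounded equicontinuous classes are Glivenko–Cantelli for every probability [8]. Hence the tolerance in Theorem 16 of [4] can be replaced neither by zero nor by any null sequence chosen independently of the class.

**Proof.** The idea is to let points near $B$ encode whole samples, but only for a sparse sequence of sample sizes.

*Step 1: parameters.* Distances to the empty set are taken to be infinite. Put $r=\min\{1,\operatorname{dist}(C,K)\}$ and
$$\sigma(x)=\min\{1,\operatorname{dist}(x,A)/r\},\qquad\tau(x)=\min\{1,\operatorname{dist}(x,C)/r\},$$
$$\lambda_x=(1-\tau(x))P+\tau(x)\delta_x.$$
As $P$ has no atoms, there is a decreasing sequence $0<\rho_n\le1/n$ such that every closed ball of radius $2\rho_n$ has probability at most $n^{-4}$. Let $\Phi_n$ be the set of functions $R^d\to[0,1]$ with Lipschitz constant at most $1/\rho_n$. Let $\pi$ be the Prohorov metric.

Set $m_0=4$. Given $m_{j-1}$, put $\eta_j=\rho_{m_{j-1}}/2$. Choose $n_j>m_{j-1}$ and a compact cube $W_j\subset(R^d)^{n_j}$ such that
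$$\pi(P_{n_j},P)\le\eta_j\quad\text{and}\quad(X_1,\dots,X_{n_j})\in W_j\tag{4}$$
with probability at least $1-2^{-j}$. Put $N_j=1+n_1+\dots+n_j$ and $m_j=jN_j$.

By the Borel–Cantelli lemma, almost surely (4) holds for all large $j$, and
$$|X_i-X_l|>2\rho_n\qquad(1\le i<l\le n)\tag{5}$$
holds for all large $n$. We work on this event, and assume that all the $X_i$ lie in $K$.

*Step 2: the class.* Suppose that $B\neq\varnothing$, and choose $z_j\in B$ so that every point of $B$ is a cluster point of $\{z_j\}_j$. Let $U_j$ be the closed ball with centre $z_j$ and radius $r/(2j)$. A Peano curve provides a continuous map $\gamma_j:R^d\to W_j$ with $\gamma_j(U_j)=W_j$. Let $\mu_{j,x}$ be the empirical probability of the $n_j$ points listed in $\gamma_j(x)$.

Choose a continuous $\chi_j:R^d\to[0,1]$ that equals $1$ on $\{x\in U_j:\pi(\mu_{j,x},P)\le\eta_j\}$ and vanishes outside the open set
$$\{x:|x-z_j|<r/j,\ \pi(\mu_{j,x},P)<2\eta_j\}.$$
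If $B=\varnothing$, take $\chi_j=0$ and $\gamma_j$ constant. In either case, every point outside $B$ has a neighbourhood on which all but finitely many $\chi_j$ vanish.

For $\phi\in\bigcup_n\Phi_n$, define
$$\nu_{0,x}=\lambda_x,\qquad\nu_{j,x}=(1-\chi_j(x))\lambda_x+\chi_j(x)\mu_{j,x},\qquad f_\phi(x)=\sigma(x)\inf_{j\ge0}\nu_{j,x}\phi.$$
Then $0\le f_\phi\le1$. On $K$ we have $\sigma=\tau=1$ and $\chi_j=0$, so $f_\phi=\phi$ there.

For $\phi\in\Phi_n$ and $j\ge1$, the definition of $\chi_j$ gives
$$|\nu_{j,x}\phi-\nu_{0,x}\phi|\le\chi_j(x)\big(|\mu_{j,x}\phi-P\phi|+\tau(x)\big)\le2\eta_j(1+1/\rho_n)+1/j.$$
Hence the infimum is a limit of finite minima, uniformly in $x$ and in $\phi\in\Phi_n$. For each $j$, the functions $x\mapsto\nu_{j,x}\phi$ with $\phi\in\Phi_n$ are equicontinuous. Therefore $\{f_\phi:\phi\in\Phi_n\}$ is equicontinuous. We take
$$\mathcal F=\{a_nf_\phi:n\ge1,\ \phi\in\Phi_n\},$$
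with $a_n=1$ in case (i) and $a_n=\sqrt{\varepsilon_n}+1/n$ in case (ii). In the latter case $a_n\to0$, so the whole class is equicontinuous. Moreover, $\varepsilon_n/a_n\to0$.

For $J\ge1$, let $Z_J(x)$ consist of $x$ and the atoms of $\mu_{1,x},\dots,\mu_{J,x}$. It has at most $N_J$ points.

*Step 3: the population region.* If $x\in C$, then $\lambda_x=P$. So $f_\phi(x)\le Pf_\phi$ for all $\phi$, and $x\in\mathrm D_{\mathcal F}^\alpha(P)$.

If $x\notin C$, choose $J$ with $\chi_j(x)=0$ for $j>J$. Every $\nu_{j,x}$ gives mass at least $\tau(x)$ to $Z_J(x)$. For $\phi=(1-\operatorname{dist}(\cdot,Z_J(x))/\rho_n)^+$ and every $Q\in P^\alpha$, we have
$$f_\phi(x)\ge\sigma(x)\tau(x)>0,\qquad Qf_\phi\le\alpha^{-1}N_Jn^{-4}.$$
Taking $n$ large excludes $x$. Thus $\mathrm D_{\mathcal F}^\alpha(P)=C$.

*Step 4: points in the empirical regions.* All functions of the class are nonnegative and vanish on $A$. So $A\subset\mathrm D_{\mathcal F}^\alpha(P_n)$ for every $n$.

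If $B\ne\varnothing$ and (4) holds, some $x_j\in U_j$ satisfies $\gamma_j(x_j)=(X_1,\dots,X_{n_j})$ and $\chi_j(x_j)=1$. Then $\nu_{j,x_j}=P_{n_j}$, so $f_\phi(x_j)\le P_{n_j}f_\phi$ for all $\phi$. Hence $x_j\in\mathrm D_{\mathcal F}^\alpha(P_{n_j})$, which shows that $B\subset\limsup_n\mathrm D_{\mathcal F}^\alpha(P_n)$.

*Step 5: a separating function.* Let $n\ge4$ satisfy (5), and let $x\in R^d$ and $J\ge1$. Suppose that either $n=m_J$, or $\chi_j(x)=0$ for all $j>J$. We claim that some $\phi\in\Phi_n$ satisfies
$$f_\phi(x)-Qf_\phi\ge\frac{\sigma(x)}2-\frac{N_J}{\alpha n}\qquad\text{for all }Q\in P_n^\alpha.\tag{6}$$

Let $E$ be the set of those $X_i$, $i\le n$, at distance at least $\rho_n$ from $Z_J(x)$. Put $\phi=\min\{1,\operatorname{dist}(\cdot,E)/\rho_n\}$. By (5), at most $N_J$ of the first $n$ observations lie outside $E$. So $Qf_\phi\le N_J/(\alpha n)$.

The function $\phi$ equals $1$ on $Z_J(x)$. It also equals $1$ outside the union $V$ of the open balls of radius $\rho_n$ about $X_1,\dots,X_n$. Hence $\lambda_x\phi\ge1-n^{-3}$, and $\mu_{j,x}\phi=1$ for $j\le J$. If $j>J$ and $\chi_j(x)>0$, then $n=m_J$ and $\pi(\mu_{j,x},P)<2\eta_j\le\rho_n$. The $\rho_n$-neighbourhood of $V$ has probability at most $n^{-3}$, so
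$$\mu_{j,x}(V)\le n^{-3}+\rho_n\le1/2.$$
Thus $\nu_{j,x}\phi\ge1/2$ for every $j$, and (6) follows.

*Step 6: points outside the limits.* Let $x_0\notin A$. Take a neighbourhood $G$ of $x_0$ on which $\sigma\ge\sigma_0>0$, and apply (6) with $n=m_J=JN_J$. For all large $J$,
$$G\cap\mathrm D_{\mathcal F}^{\alpha,\varepsilon}(P_n)=\varnothing\qquad\text{whenever }0\le\varepsilon<a_n\sigma_0/4.\tag{7}$$
If $x_0\notin B$, shrink $G$ and fix $J$ so that $\chi_j=0$ on $G$ for $j>J$. Then (6) gives (7) for all large $n$.

In case (i), (7) applies to any fixed $\varepsilon<\sigma_0/4$. In case (ii), it applies to $\varepsilon_n$ for large $n$. In both cases, the lower limit is contained in $A$ and the upper limit in $B$. Together with Steps 3 and 4, this completes the proof. □

**Remark.** We have not used Lemma 6 of [4], which does not hold as stated. It asserts that the gaps between the visits of a centred random walk to $[0,\infty)$ are negligible relative to the elapsed time. For steps of finite positive variance, Donsker's theorem shows that the probability of staying negative throughout $[n,2n]$ has a positive limit. With positive probability, this therefore happens for infinitely many $n$, contradicting the lemma.

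Theorems 12 and 16 of [4], whose proofs use that lemma, are nevertheless true. For $\alpha<1$, the first follows from Theorem 11 above, applied to the unit ball of bounded Lipschitz functions, and the second follows from Theorem 14(ii). For $\alpha=1$, they follow from the convergence of $P_n$ itself and Theorem 14(i).
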